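# Arriving Together, Traveling Apart: The Limits of Neutrality in Timing and Route Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the timing and route selection game of Wang and Liu, agents compete for territories and share risk when they travel together. An outcome is *neutral* if two agents arrive at the same time on different routes. For two agents, neutrality was ruled out under a uniform marginal travel cost and was proposed as a consequence of unequal costs. We study how far these statements extend to $N$ agents, using pure-strategy $\epsilon$-subgame perfect equilibria with sufficiently small $\epsilon$. Neutrality never occurs with two or three agents, whatever their costs, which corrects the proposal. With four agents and unequal costs, it can occur in every equilibrium. Our main result shows that unequal costs are not needed. For every $N\ge18$, we construct a game with a uniform marginal cost and many nearly identical routes in which, in every equilibrium, $\lfloor N/2\rfloor-4$ agents arrive at exactly the same time, each alone on its own route. This is optimal up to an additive constant, since no game allows more than $\lceil N/2\rceil$ such agents. Both examples persist under small changes of the parameters.

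## I. Introduction

Migrants have a reason to travel together and a reason to travel early. A flock dilutes predation risk, while an early arrival wins a better territory. An individual who arrives at the same moment as a stronger rival, but by a different route, seems to get neither benefit. This paper asks whether rational agents ever behave this way, and how many can do so at once.

Sequential games are a natural setting for the question. Kokko [2] modeled the race for territories among birds of different strengths. Wang, DuBay and Liu [3] added the benefit of flocking, and Wang, Moharrami and Liu [4] let a two-agent flock span a time window. These models have one route, so simultaneous arrivals always share a flock.

Wang and Liu [1] introduced route choice and analyzed two agents. Under a uniform marginal travel cost, they showed that simultaneous agents share a route, and indeed that both agents always choose the same route [1, Prop. 2, Cor. 1]. For unequal costs they proposed a state of *neutrality*, with simultaneous arrival on separate routes [1, Sec. IV-B]. We know of no other published analysis of neutrality.

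In this paper we keep their utility function and allow $N$ agents. We prove the following for pure $\epsilon$-subgame perfect equilibria with small $\epsilon$.

- Four is the smallest population in which neutrality can occur. In particular, the two-agent neutral equilibrium proposed in [1] does not exist.
- At most $\lceil N/2\rceil$ agents who travel alone can arrive at the same time.
- For $N\ge18$, a game with a uniform marginal cost can force $\lfloor N/2\rfloor-4$ such agents to arrive at the same time.

The risk term is an equally shared cost, so the model is related to the sequential cost-sharing games of Paes Leme, Syrgkanis and Tardos [5]. Like Dagaev's analysis of sequential candidate entry [6], our proofs bound equilibrium payoffs by what a player can guarantee against the remaining movers. They use no result from these papers.

Section II defines the game, and Section III states the results. Section IV compares them with the two-agent theory, and Section V concludes. Full proofs of the theorems are in the Appendix.

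## II. Game Model and Preliminaries

There are $N$ agents with strengths $\beta_1>\dots>\beta_N>0$ and marginal travel costs $0<c_o^1\le\dots\le c_o^N$. There are $N$ territories with qualities $E_1>\dots>E_N$, and $n$ routes with difficulties $1\le\delta_1<\dots<\delta_n$. Adding a constant to all qualities changes nothing, so we do not insist that they be positive. We write $w_i=1/\beta_i$ and $g=\min_j(E_j-E_{j+1})$.

### A. Assumptions

(1) Agents move in the order $1,\dots,N$. Agent $i$ sees all previous choices and commits to an arrival time $t_i\in\mathbb R$ and a route $x_i$.

(2) Agents are *ranked* by arrival time, with ties going to the stronger agent.

(3) The agent of rank $j$ receives territory $j$.

### B. The utility function

A *flock* is the set of all agents with a given time and route. An agent is *solitary* if it is the only member of its flock. Let $t_o$ be the optimal arrival time. We call $s_i=(t_i-t_o)^2$ the *toll* of agent $i$, and we say that $i$ is *early* if $t_i<t_o$. If its flock has $m_i$ members, then as in [1],

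$$u_i=E_{\mathrm{rank}(i)}-w_is_i-c_o^i\delta_{x_i}-\frac{r}{m_i\delta_{x_i}},$$

where $r>0$ is the nominal risk. An outcome is *neutral* if $t_i=t_j$ and $x_i\ne x_j$ for some $i,j$.

### C. The solution concept

An agent may want to move *just ahead* of another, that is, earlier by an arbitrarily small amount. Best responses then need not exist, an issue that also arises in [4]. We therefore use $\epsilon$-subgame perfect equilibria ($\epsilon$-SPEs). These are pure strategy profiles in which, after every history, the mover can gain at most $\epsilon$ by changing its action.

Utilities are bounded above and each agent moves once, so backward induction gives an $\epsilon$-SPE for every $\epsilon>0$. Our results cover all $\epsilon$-SPEs with small $\epsilon$, including exact SPEs when they exist. They need no rule for resolving indifference.

It is convenient to analyze *degenerate* games, in which some strengths or difficulties coincide. Routes with different labels remain different, and lower-indexed agents still count as stronger. The next lemma transfers conclusions to nondegenerate games.

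**Lemma 1.** *Let $G$ be a possibly degenerate game and let $\epsilon_0>0$. If the parameters of $G'$, including $t_o$, are close enough to those of $G$, then every $(\epsilon_0/2)$-SPE of $G'$ is an $\epsilon_0$-SPE of $G$.*

*Proof.* In all games near $G$, the quantity $u_i+w_is_i$ is uniformly bounded. Hence there is a bounded interval $I$ such that any time outside $I$ is worse than $t_o$ by more than $\epsilon_0$, whatever the others do. Prescribed times lie in $I$, and only deviations within $I$ matter. For $t_i\in I$ and $G'$ close to $G$, agent $i$'s utilities in the two games differ by at most $\epsilon_0/4$. ∎

## III. Equilibrium Analysis

We begin with a bound that holds in every game. We then treat small populations and, finally, large ones.

### A. An upper bound

**Proposition 1.** *Consider the outcome of an $\epsilon$-SPE with $\epsilon<g$. If a solitary agent $j$ arrives at the same time as exactly $k-1$ stronger agents, then $k-1\le N-j$. Consequently, at most $\lceil N/2\rceil$ solitary agents, and at most $(3N+1)/4$ flocks, arrive at any one time.*

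*Proof.* Suppose $a$ stronger agents arrive strictly before $j$, so that its rank is at least $a+k$. By moving slightly earlier on the same route, $j$ obtains rank at most $a+1+N-j$. Its risk does not increase, and its toll changes arbitrarily little. Since $\epsilon<g$, this cannot improve its rank. Thus $k-1\le N-j$.

Since $j\ge k$, we get $k\le(N+1)/2$. Apply this to the weakest solitary agent arriving at a given time. The number $p$ of solitary agents at that time is then at most $(N+1)/2$. The number of flocks is at most $p+(N-p)/2\le(3N+1)/4$. ∎

For $N=2$, this is the deviation in the proof sketch of [1, Prop. 2]. It does not use equality of costs.

### B. Games with at most four agents

**Theorem 1.** *Let $N\le3$ and $\epsilon<g/4$. For any routes and any marginal travel costs, no $\epsilon$-SPE has a neutral outcome.*

*Proof Sketch:* By Proposition 1, neutrality requires agents 1 and 2 to be tied on different routes. Agent 2 can then overtake agent 1. If agent 3 was its companion, agent 3 follows. Otherwise, a small extra toll ensures that agent 2's rank improves.

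**Theorem 2.** *There are $\epsilon_0>0$ and a nonempty open set of 4-agent 2-route games with $c_o^1<c_o^2<c_o^3<c_o^4$ that have the following property. In every $\epsilon$-SPE with $\epsilon\le\epsilon_0$, all four agents arrive at the same time. Agents 1 and 3 take the harder route, and agents 2 and 4 take the easier one.*

*Proof Sketch:* Agent 2 takes the easy route so that agent 3 cannot recruit agent 4 to the hard one. Simultaneous arrival interleaves the two flocks and leaves agent 3 in third place. If agent 2 moved slightly ahead, agent 3 would fall to fourth place by staying with agent 1. It would instead overtake agent 2 and take agent 4 along.

### C. The $N$-agent game with a uniform marginal cost

**Theorem 3.** *Let $N\ge18$ and $K=\lfloor N/2\rfloor-3$. There are $\epsilon_0>0$ and an $N$-agent $K$-route game with $c_o^1=\dots=c_o^N$ such that, in every $\epsilon$-SPE with $\epsilon\le\epsilon_0$:*

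*(1) the first $K-1$ agents to arrive do so at exactly the same time, and each is solitary;*

*(2) agents $K+1,\dots,N$ arrive last, as one flock, on the remaining route.*

*The same conclusions hold after any sufficiently small change of the parameters.*

Theorem 3 and Proposition 1 together determine the extreme case up to an additive constant.

**Corollary 1.** *Let $W(N)$ be the largest $p$ such that some $N$-agent game has, for arbitrarily small $\epsilon>0$, an $\epsilon$-SPE with $p$ solitary agents arriving simultaneously. For $N\ge18$,*

$$\lfloor N/2\rfloor-4\le W(N)\le\lceil N/2\rceil .$$

*The same bounds hold if only uniform marginal costs are allowed.*

The construction has $K$ excellent territories, $K$ strong agents and $K-1$ nearly identical hard routes. One easy route is worthwhile only for large flocks. The strong agents can hold the excellent territories cheaply only if all the weaker agents stay together on the easy route. That flock constrains the strong agents in three ways.

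- **They cannot arrive too early.** One member of the flock would like to lead a breakaway group. It is stopped only because a prospective follower would rather overtake all the strong agents. This caps the toll of the earliest arrivals.
- **They cannot all arrive at once.** If they did, either a second breakaway would succeed or the two weakest agents would overtake them.
- **They cannot be attractive to join.** Given the cap, the weakest agent would leave the flock if it could join an earliest arrival at a rank better than $K$, or join two of them on one route.

The only arrangement left is for $K-1$ strong agents to arrive first, simultaneously and separately.

## IV. Discussion

### A. Comparison with the two-agent game [1]

With two agents and a uniform cost, each flock takes the best route for its size [1, Cor. 3]. If this extended to $N$ agents under a fixed tie-breaking rule, different routes would require different flock sizes. Fewer than $\sqrt{2N}$ routes would then be used. Theorem 3 forces $\lfloor N/2\rfloor-3$ routes, with flocks of equal size on different routes. Neither this rule nor the rule that simultaneous agents share a route extends to all populations.

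### B. The role of marginal travel costs

Theorem 1 removes the profile with equal times and different routes from the list of equilibria in [1, Sec. IV-B]. It does not concern the profiles in that list with different arrival times. Unequal costs cannot produce neutrality with fewer than four agents, and with eighteen or more they are unnecessary. In both of our examples, neutrality is sustained by the responses of agents who move later.

### C. Interpretation in the context of bird migration

Arriving together ensures that a newcomer ranks behind everyone already there. Traveling apart ensures that it finds only one companion. Within the model, synchronized arrival over separate routes can therefore discourage joiners, and it need not indicate different route preferences. Our examples are extremal, however. The parameters in Theorem 3 are widely separated in scale, and we do not claim that they describe a real population.

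## V. Conclusion

Neutrality first appears with four agents. The largest number of solitary agents that can arrive simultaneously in equilibrium is $N/2+O(1)$, even under a uniform marginal cost. Two gaps remain. The smallest population that allows neutrality under a uniform cost lies between 4 and 18. For $N\ge18$, the largest number of simultaneous flocks of arbitrary sizes lies between $\lfloor N/2\rfloor-4$ and $(3N+1)/4$.

## Appendix

Fix an $\epsilon$-SPE. The *continuation* of a history is the outcome reached when all remaining agents follow their strategies. We call those agents *free*. An agent *secures* $v$ if the supremum of its utility over its actions, given the later agents' strategies, is at least $v$. A free agent that secures $v$ gets at least $v-\epsilon$. We omit the arbitrarily small change in toll caused by moving just ahead, since all comparisons have positive slack.

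### A. Proof of Theorem 1

We may assume $\epsilon>0$. By Proposition 1, agent $N$ is not solitary if it is tied with a stronger agent. This settles $N=2$. For $N=3$, it shows that in a neutral outcome agents 1 and 2 arrive at a common time $t$ on different routes. Let $u_3$ be agent 3's equilibrium utility.

**Case 1: agent 3 travels with agent 2.** Let agent 2 move just ahead on the same route. Following it now gives agent 3 at least $u_3+g$. Every other action gives agent 3 no better a rank and no larger a flock than that action did before, so it is worth at most $u_3+\epsilon$. Agent 3 therefore follows, and agent 2 gains at least $g$.

**Case 2: agent 2 is solitary and $t_3<t$.** Agent 2 has rank 3. Moving just ahead of agent 1 gives it rank at most 2, a gain of at least $g$.

**Case 3: agent 2 is solitary and $t_3\ge t$.** Let $\bar t=\min(t,t_o)$. Let agent 2 keep its route and move to the time $t'<\bar t$ with

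$$(t'-t_o)^2=(\bar t-t_o)^2+3\epsilon/w_3 .$$

Agent 3's original action is still worth $u_3$. Arriving just before $\bar t$ was worth at most $u_3+\epsilon$, so arriving before $t'$ is worth at most $u_3-2\epsilon$. Agent 2 therefore obtains rank 1 and gains at least $g-3\epsilon>\epsilon$.

Each case contradicts equilibrium. ∎

### B. Proof of Theorem 2

By Lemma 1, it suffices to treat the degenerate game with $w_i=1$ and

$$E=(54,32,30,0),\quad \delta=(9,20),\quad r=1080,\quad (c_o^i)=\tfrac1{11}(1,8,8,68).$$

Add the constant $9c_o^i$ to $u_i$. Utility is then territory quality, minus toll, minus the following cost.

| Flock size | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Easy route, any agent | 120 | 60 | 40 | 30 |
| Hard route, agent 1 | 55 | 28 | 19 | 14.5 |
| Hard route, agents 2 and 3 | 62 | 35 | 26 | 21.5 |
| Hard route, agent 4 | 122 | 95 | 86 | 81.5 |

When solitary, agent 3 gets at most $-8-s_3$, and agent 4 gets at most $-66-s_4$.

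**Claim.** *Let $\epsilon\le1/4$. If agent 1 takes the hard route at $t_o$, then agent 2 takes the easy route at $t_o$, agent 3 joins agent 1, and agent 4 joins agent 2.*

Suppose first that agent 2 acts as claimed. Agent 4 then secures $-60$ by joining it. If agent 3 joins agent 1, agent 4's other actions give at most $-66$. So agent 4 joins agent 2, and $u_3=-5$.

Agent 3 gets at most $-10$ by joining agent 2, and at most $-6$ by starting an easy flock. If it starts a hard flock, agent 4 would get at most $-63$ by following and does not follow, so $u_3\le-8$. Hence play continues as claimed, with $u_1=26$ and $u_2=-28$.

Now suppose that another action of agent 2, with toll $s$, gives $u_2>-29$.

**Case 1: easy route, after $t_o$.** Agent 2 needs a companion. Agent 3 secures $-5$ by joining agent 1, so it is neither solitary nor with agent 2. The flocks are therefore $\{1,3\}$ and $\{2,4\}$, and $u_2\le-30$.

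**Case 2: easy route, before $t_o$.** Agent 2 needs a companion, and $s<43$. If agent 3 moves just ahead of agent 2 on the easy route, agent 4 follows. It gets $-28-s$ by doing so and at most $\max(-30-s,-90)$ otherwise. Thus agent 3 secures $-6-s$.

Joining agent 2 gives agent 3 at most $-8-s$. So agent 2's flock is $\{2,4\}$, which forces $s<23$. Agent 3 then gets $-35$ with agent 1, at most $-32$ if solitary and later than agent 2, and at most $-8-s$ otherwise. All are below $-6-s-\epsilon$.

**Case 3: hard route, at or after $t_o$.** If agent 3 moves just ahead of agent 1 on the hard route, agent 4 follows, getting $-63$ rather than at most $-65$. So agent 3 secures $19$. To get $19-\epsilon$, it must have rank 1 and travel with agent 4. Agent 2 then has rank 4, and $u_2\le-35$.

**Case 4: hard route, before $t_o$.** If $s\le22$, let agent 3 move just ahead of agent 2 on the hard route. Agent 4 follows, getting $-63-s$ rather than at most $\max(-65-s,-90)$. If $s\ge22$, let agent 3 move just ahead of agent 1 on the hard route. Agent 4 follows, getting $-65$ rather than at most $-85$. Thus agent 3 secures $\max(19-s,-3)$.

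Agent 3 gets at most $6-s$ with agent 2, at most $-8$ alone, and at most $-5$ in the flock $\{1,3\}$. So it travels with agent 4, and agent 2 is solitary. Now $u_2>-29$ requires that agent 2 has rank 1 and $s<21$. The flock $\{3,4\}$ would give $u_3\le-3<19-s-\epsilon$. The flock $\{1,3,4\}$ would give $u_4=-86$, whereas joining agent 2 gives $-63-s>-84$.

All four cases are impossible, which proves the Claim.

Agent 1 therefore secures $26$. In equilibrium it must take the hard route, have rank 1, have a companion, and have toll $s_1<14$. We show that its flock has exactly two members.

- If the flock contains agents 2 and 3, then agent 4 has rank 4 and gets at most $\max(-81.5-s_1,-120)$. But it secures $-66-s_1$ by moving just ahead on the easy route.
- If the flock has three members and omits agent 2 or 3, the omitted agent gets at most $-62$. But it secures $-35-s_1$ by joining agent 1.

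Hence the flock has two members and $s_1\le\epsilon$. Translate time so that agent 1 arrives at $t_o$. This shifts the optimal time by at most $\sqrt\epsilon$. For small $\epsilon$, Lemma 1 shows that the translated profile is a $\frac14$-SPE of the original game, and the Claim gives the stated outcome. ∎

### C. Proof of Theorem 3

We construct a degenerate game with the stated property. Lemma 1 then lets us make the strengths and difficulties distinct while keeping the marginal cost uniform. It also gives the last assertion of the theorem.

#### 1) The parameters

Let $M=N-K$, so that $K\ge6$ and $M\in\{K+6,K+7\}$. Agents $1,\dots,K$ form the *front*, and the other $M$ agents form the *tail*. Put

$$y=N-K+1=M+1,\qquad \eta=\frac1{1000K^2},\qquad \lambda_i=10(N-i).$$

Let $R$ be sufficiently large in terms of $N$, let $S=R^3$, and assume $\epsilon\le\eta/10$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $N$, and $\Omega(R)$ denotes a positive quantity.

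There is one easy route of difficulty $1$, and there are $K-1$ hard routes of difficulty $R$. Set $r=R$ and $c_o=R/(K(R-1))$. After adding $c_oR$, agent $i$'s utility is $E_{\mathrm{rank}(i)}-w_is_i$ plus a *route term*. For a flock of size $m$, this term is $-1/m$ on a hard route and

$$\phi(m)=\frac RK-\frac Rm$$

on the easy route. The function $\phi$ is increasing and strictly concave, with $\phi(K)=0$. On any route, the route term is at most $0$ if $m\le K$, and at most $-1/m$ if $m<K$.

Set $w_i=1/10$ for the front and $w_i=1-\lambda_i/S$ for the tail. Thus $S-w_iS=\lambda_i$ for every tail agent. The first $K$ qualities are

$$E_j=S-10(j-1)\eta\qquad(1\le j\le K),$$

so $E_1-E_K<1/(100K)$. Put $\gamma=E_K-S-\frac12+\eta$ and $(a_1,a_2,a_3,a_4)=(2,3,1,0)$. The other qualities are

$$
\begin{aligned}
E_j&=\lambda_{j+3}+5-\phi(M-3) &&(K+4\le j\le N-3,\ j\ne y-3),\\
E_{y-3}&=\lambda_y-\eta-\phi(M-3),\\
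E_{K+k}&=E_{K+4}+\phi(M-k+1)-\phi(M-3)+a_k &&(k=1,2,3),\\
E_{N-2}&=\gamma-2\eta-\phi(M-2),\\
E_{N-1}&=\lambda_{N-1}-\tfrac14-\phi(M),\\
E_N&=\gamma-\phi(M).
\end{aligned}
$$

For large $R$ the qualities decrease strictly, and all gaps from $E_K$ onward exceed $4$. Since $\phi(M-6)\ge0$, concavity gives

$$E_{K+1}=\phi(M)-2\phi(M-3)+O(1)=-\Omega(R).\tag{1}$$

The definitions also give

$$E_{K+k}+\phi(M)=E_{K+1}+\phi(M-k+1)+a_k-2\qquad(1\le k\le4).\tag{2}$$

Call an agent an *insider* if its rank is at most $K$, and an *outsider* otherwise. Call an outcome *settled* if the tail forms one flock on the easy route and occupies ranks $K+1,\dots,N$.

#### 2) Four facts about continuations

**(F1)** *A free outsider has toll $O(R)$. A free agent $i$ with toll $s\ge S/2$ is in a flock of at most $K$ members, and so gets at most $S-w_is$.*

Every agent secures $E_N-1$ on a hard route at $t_o$. This gives the first statement. For the second, the weakest member of a larger flock would be a free outsider with toll $s$.

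**(F2)** *If the weakest outsider $i$ is free and $j<i$ is an insider, then $u_i\ge E_K-1-w_is_j-\epsilon$.*

The insiders include $j$, all agents weaker than $i$, and all agents stronger than $i$ who arrive strictly before $j$. The last two groups thus have at most $K-1$ members in total. If $i$ moves just ahead of $j$ on a hard route, only these groups can precede it.

**(F3)** *A free front agent secures $S-(S+\phi(M))/10-O(1)$, and hence is an insider. A free tail agent $i<N$ secures $E_N+6$ if, in the continuation, some front agent is an insider with toll at most $S+20$.*

For $i<N$, define $\bar s_i$ by $w_{\max(i,K)+1}\bar s_i=E_1-E_N+2$. Then $\bar s_i=S+\phi(M)+O(1)$. By (F1), no free tail agent weaker than $i$ chooses a toll of $\bar s_i$ or more, since it would get at most $E_N-2$.

Let $i$ arrive early with toll $\bar s_i$ on a hard route. If $i$ is in the front, it becomes an insider, which gives the first bound. Outsiders get at most $O(R)$, so a free front agent is an insider.

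If $i$ is in the tail, any stronger agent that precedes it also precedes the given front insider. There are fewer than $K$ such agents. So $i$ gets at least

$$E_K-1-w_i\bar s_i=E_N-3-(E_1-E_K)+10\bar s_i/S\ge E_N+6 .$$

**(F4)** *Suppose the front agents and $y$ are early with tolls at least $S/2$. Suppose agents $K+1,\dots,K+3$ share one action and agents $K+4,\dots,y-1$ share another, both with toll $O(R)$. Then every free outsider $i>y$ gets at most $-\Omega(R)$.*

By (F1), its flock contains neither $y$ nor a front agent. If the flock contains neither of the two groups, it has fewer than $K$ members, and (1) applies. Otherwise it has at most $(y-K-4)+(K-1)=M-4$ members, and $i$ has rank at least $K+4$. Then $u_i\le E_{K+4}+\phi(M-4)=-\Omega(R)$.

#### 3) The equilibrium outcome is settled

Define *reference actions* for the front as follows. Agents $1,\dots,K-1$ arrive early with toll $S$, on distinct hard routes. Agent $K$ arrives early with toll $S-\frac1{20}$, on a hard route. For $0\le j\le K$, let $h_j$ be the history in which the first $j$ agents take their reference actions.

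**Lemma 2.** *Let $j<K$. If some front agent is an insider with toll at most $S+20$ in the continuation of $h_j$, then that continuation is settled.*

*Proof.* There are $M>K$ outsiders, so the weakest outsider $i$ is in the tail. By (F2), $u_i\ge-O(1)$. By (1), its flock is on the easy route and has more than $K$ members.

Since $u_i\le O(R)$, (F2) also shows that every front insider has toll at least $S-O(R)$. By (F3), a front outsider is not free, so it is early with toll $S$. Tail outsiders have toll $O(R)$. It follows that no tail outsider arrives at the same time as a front agent, and that the agent $\ell$ of rank $N$ is in the tail.

Suppose $\ell\ne i$. Then $\ell<i$, and (F3) gives $u_\ell>E_N$. So $\ell$'s flock also has more than $K$ members. Both flocks lie in the tail, and $M<2K+2$, so they coincide. But then $i$ ranks after $\ell$, a contradiction.

Thus $i$ has rank $N$, and its flock size $m\le M$ satisfies $E_N+\phi(m)\ge-O(1)$. This forces $m=M$, so the outcome is settled. ∎

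**Lemma 3.** *The continuation of $h_K$ is settled.*

*Proof.* **Step 1.** Suppose that after $h_K$, agents $K+1,\dots,y-1$ form two groups as in (F4). We show that $y$ secures $\lambda_y$.

Let $y$ move just ahead of agent 1 on the easy route. We prove by backward induction that each $i>y$ joins this flock if $y,\dots,i-1$ are all in it. If $i$ joins, so does everyone after it. The flock then has $K$ members, and $i$ gets at least $\lambda_i-1/(100K)$.

To be an insider in any other way, $i$ must precede agent 1 in a flock of at most $K-1$ members. This gives at most $\lambda_i-1/(K-1)$. As an outsider it gets at most $-\Omega(R)$, by (F4). So all join, and $y$ gets $E_1-w_yS=\lambda_y$.

**Step 2.** Let agent $K+1$ take the easy route at $t_o$ after $h_K$. We prove by backward induction that each $i\ge K+2$ joins it if all previous tail agents have. Joining gives $J_i=E_i+\phi(M)$. Suppose that $i$'s prescribed action is different.

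If $i$ becomes an insider, it precedes agent $K$, so its toll is at least $S-\frac1{20}$. Each case below loses more than $\epsilon$.

- For $i=N$, we have $J_i=\gamma$. Joining one of agents $1,\dots,K-1$ gives $\gamma-\eta$. Being solitary gives at most $\frac1{20}-1$.
- For $i=N-1$, we have $J_i=\lambda_i-\frac14$. Its flock has at most three members, so it gets at most $\lambda_i+\frac1{20}-\frac13$.
- For $i\le N-2$, we have $J_i\ge J_{N-2}=\Omega(R)$. By (F1), it gets at most $O(1)$.

So $i$ becomes an outsider. No front agent uses the easy route, so

$$u_i\le E_{K+1}+\max\{0,\phi(N-i+1)\}.\tag{3}$$

For $i\ge y$, the right side is $-\Omega(R)$, while $J_i\ge\gamma$. For $K+5\le i<y$, it is at most $E_{K+1}+\phi(M-4)$, while $J_i=E_{K+1}+\phi(M-3)+O(1)$. For $i=K+2$, it equals $J_i-1$ by (2).

There remain $i=K+3$ and $i=K+4$. By (2), agent $i$ gets $J_i-\epsilon$ or more only if all of $i,\dots,N$ form one easy flock. This flock has toll $O(R)$ by (F1).

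- If $i=K+3$, agent $N$ has rank at least $N-2$ and gets at most $\gamma-2\eta$. It could get $\gamma-\eta$ by joining agent 1.
- If $i=K+4$, agent $y$ has rank at least $y-3$ and gets at most $\lambda_y-\eta$. It secures $\lambda_y$ by Step 1.

Both are contradictions, which completes the induction.

**Step 3.** After $h_K$, agent $K+1$ therefore secures $E_{K+1}+\phi(M)=\Omega(R)$. As an insider it would get at most $O(1)$. So it is an outsider in an easy flock of $M$ members, and the outcome is settled. ∎

**Lemma 4.** *The equilibrium outcome is settled, and $s_1\le S+20$.*

*Proof.* We use downward induction, starting from Lemma 3. Suppose the continuation of $h_{j+1}$ is settled. After $h_j$, agent $j+1$ then secures $E_K-1-S/10$ by taking its reference action. In the continuation of $h_j$ it is an insider by (F3), and its toll is at most $S+20$ by (F1). By Lemma 2, this continuation is settled. The case $j=0$ is the statement. ∎

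#### 4) Two breakaways

Let $\sigma$ be the tail's equilibrium toll, so that $u_N=\gamma-\sigma$. Applying (F2) to agent $N$ gives

$$s_j\ge S+\sigma-1\qquad(1\le j\le K).\tag{4}$$

Hence $\sigma\le21$ by Lemma 4, and every front agent is early.

For $d\in\{2,3\}$, consider the following deviation from the equilibrium path. Agent $z=K+d+1$ moves just ahead of agents $K+1,\dots,K+d$, on the easy route. If all weaker agents follow, each $i\ge z$ gets $V_i-w_i\sigma$, where

$$V_i=E_{i-d}+\phi(M-d).$$

By (2), agent $z$ would gain $2-a_{d+1}\ge1$. So some $i>z$ does not follow at the history where $z,\dots,i-1$ are all in the new flock. Call the largest such $i$ the *blocker*. If it followed, all weaker agents would too. Its prescribed action therefore gives

$$u_i\ge V_i-w_i\sigma-\epsilon.\tag{5}$$

**Lemma 5.** *The blocker becomes an insider. It is agent $N$ when $d=2$, and agent $y$ when $d=3$.*

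*Proof.* Write $i=K+d+k$ with $k\ge2$, so that $V_i=E_{K+k}+\phi(M-d)$. Suppose $i$ becomes an outsider. By (F1) and (4), it either joins agents $K+1,\dots,K+d$ or starts a flock.

If it joins them, it gets at most $E_{K+d+k}+\phi(M-k+1)-w_i\sigma$. For $k>d$, this contradicts (5), since the flock is no larger and the rank is worse. For $k\le d$, it contradicts (5) because $K+d+k\ge K+4$ and

$$V_i\ge E_{K+k}+\phi(M-3)\ge E_{K+4}+\phi(M-k+1)+1 .$$

If it starts a flock, it gets at most $B_k=E_{K+1}+\max\{0,\phi(M-d-k+1)\}$. For $k\le4$, we have $M-d-k+1\ge K$. Then (2) and strict concavity give

$$V_i-B_k=[\phi(M-d)-\phi(M-d-k+1)]-[\phi(M)-\phi(M-k+1)]+O(1)=\Omega(R).$$

For $k>4$, we have $B_k\le B_4$, and $V_i$ is within $O(1)$ of its value at $k=4$ unless $(d,i)=(2,N)$. In that last case, $V_i=\gamma-2\eta$ and $B_k=E_{K+1}=-\Omega(R)$. Each case contradicts (5).

So $i$ is an insider and precedes some front agent. By (4) and (F1), $u_i\le\lambda_i+1-w_i\sigma$. The definitions of the qualities give $V_i\ge\lambda_i+5$ unless $(d,i)$ is $(2,N)$ or $(3,y)$. The lemma follows from (5). ∎

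#### 5) Completion of the proof

In the equilibrium outcome, let $b$ agents arrive at the earliest time, and write their toll as $S+\sigma+\xi$.

**First, $\xi\le2\eta$.** Take $d=3$. The blocker is $y$, and $V_y=\lambda_y-\eta$. By (5) and (F1), its toll is at most $S+\sigma+2\eta$. If some agent weaker than $y$ became an outsider, the weakest one would get at least $-O(1)$ by (F2), contradicting (F4). Hence $y,\dots,N$ are the $K$ insiders. So $y$ precedes every front agent, and $\xi\le2\eta$.

**Second, $b\le K-1$.** Suppose $b=K$, and take $d=2$. The blocker $N$ can be an insider only by traveling alone ahead of the whole front. It then gets at most $-1-\sigma-\xi$. Since $V_N=\gamma-2\eta$, inequality (5) gives $\xi<-0.4$.

Return to the equilibrium path, and let agent $N-1$ move just ahead of the front on a hard route. By following it, agent $N$ gets $-10\eta-\frac12-\sigma-\xi$. Any other insider position gives agent $N$ at most $-1-\sigma-\xi$. As an outsider it gets at most $\max\{E_{K+1},E_N+\phi(M-1)\}=-\Omega(R)$.

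So agent $N$ follows, and agent $N-1$ gets $\lambda_{N-1}-\frac12-w_{N-1}(\sigma+\xi)$. This exceeds its equilibrium utility $\lambda_{N-1}-\frac14-w_{N-1}\sigma$ by more than $0.1$, a contradiction.

**Third, the front uses only hard routes.** Since $b\le K-1$, every front flock has at most $K-1$ members. By (4), a front agent on the easy route would get at most $S-(S-1)/10+\phi(K-1)$. This contradicts (F3), because

$$-\phi(K-1)>\frac R{K^2}\qquad\text{and}\qquad\frac{\phi(M)}{10}\le\frac{7R}{10K^2}.$$

**Finally,** take any flock that arrives at the earliest time, and let $m$ be its size. Agent $N$ could join it at rank $b+1\le K$. Therefore

$$E_{b+1}-\frac1{m+1}-(S+\sigma+\xi)\le\gamma-\sigma+\epsilon ,$$

which rearranges to

$$(E_{b+1}-E_K)+\Big(\frac12-\frac1{m+1}\Big)\le\xi+\eta+\epsilon<4\eta .$$

Both terms on the left are nonnegative. The first is at least $10\eta$ unless $b=K-1$, and the second is at least $1/6$ unless $m=1$. Thus exactly $K-1$ agents arrive at the earliest time, each alone on a hard route. By Lemma 4, the tail arrives last as one flock on the easy route. ∎
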